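# TIGHT MEMORY–MEASUREMENT TRADEOFFS FOR CERTIFIED QUANTUM CLUSTERING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Clustering $n$ unknown quantum states by pairwise fidelity tests takes quadratically many state preparations. Near-linear methods are known, but they need either an informative measurement basis or a quantum memory that holds the whole dataset. We determine, up to logarithmic factors, the cost of certifying a clustering of arbitrary high-dimensional pure states at constant threshold margin on a device with room for $W$ states. The cost is $\widetilde\Theta(n^2/W)$ with copies, $\widetilde\Theta(n^{3/2}/\sqrt W)$ with preparation unitaries and their inverses, and $\widetilde\Theta(n/\sqrt W+n^{2/3})$ when these unitaries can be addressed in superposition. The upper bounds need $W=\Omega(\log n)$. The lower bounds lose no logarithmic factor and allow arbitrary encodings, intermediate measurements, persistent quantum memory, and unlimited classical memory. They already hold for deciding whether two of the states coincide. Hence the tradeoff $T^2W\approx n^2$ of Ambainis's element-distinctness algorithm is optimal on quantum data among all algorithms. We also show that circuits of at most $D$ calls need $\widetilde\Theta(n^2/D)$ calls in total, so no choice of bases makes Echo tests and single-state measurements subquadratic in the worst case.

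## 1 INTRODUCTION

Quantum kernel methods represent data by quantum states and measure similarity by fidelity (Havlíček et al., 2019). The similarities must be learned from measurements. Testing each pair separately costs $\Theta(n^2)$ state preparations, even when the desired output is only a partition.

Two ways around this cost are known. Q-Cert (Anonymous, 2027) certifies the components of the fidelity-threshold graph with $O(n\log n)$ calls on structured inputs, by reusing single-state measurements in an informative basis. That work proves a quadratic lower bound when single-state measurements are confined to one uninformative basis, and it leaves basis design and optimality open. Alternatively, dimension-free shadow tomography (Jeronimo et al., 2026; Grewal et al., 2026) can be applied to the product of all $n$ states and the pairwise swap observables. This uses $O(n\log^2n)$ copies on any input, but it measures the entire dataset jointly.

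We ask what a small device can do on arbitrary data. Lower bounds for this question face three obstacles. The output is one bit, so the usual time–space arguments, which count outputs, do not apply. The memory need not store states one per register. Finally, the device may accumulate a classical record much larger than its quantum memory.

Table 1 gives the answer.

**Table 1:** Calls needed to certify a clustering of $n$ states on $q\ge80\log_2n$ qubits. Lower bounds hold for $1\le W\le n$, and upper bounds for $C\log n\le W\le n$.

| Access | Restriction | Calls |
|---|---|---|
| Copies | $Wq$ qubits | $\widetilde\Theta(n^2/W)$ |
| $U_i,U_i^\dagger$, with $i$ classical | $Wq$ qubits | $\widetilde\Theta(n^{3/2}/\sqrt W)$ |
| $U_i,U_i^\dagger$, with $i$ in superposition | $Wq$ qubits | $\widetilde\Theta(n/\sqrt W+n^{2/3})$ |
| $U_i,U_i^\dagger$, with $i$ classical | $D$ calls per circuit, $2\le D\le n$ | $\widetilde\Theta(n^2/D)$ |

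There are three contributions.

**Tight tradeoffs for all algorithms.** With copies or classically addressed unitaries, near-linear cost on arbitrary inputs requires memory for $n^{1-o(1)}$ states. With polylogarithmically many registers, the optimal exponents are $2$, $3/2$ and $1$ in the three access models.

**Element distinctness on quantum data.** Aaronson (2021) asks for the optimal query–space tradeoff of element distinctness, and for the separate roles of qubits and classical bits. We settle the version in which the elements are quantum states. Only qubits are charged.

**A general lemma on bounded memory.** Fix a test that makes polynomially many calls on random input states. We show that any $Wq$-qubit memory, together with its classical record, can be replaced by a state whose total influence over the inputs is $O(W)$ and which scores essentially as well. A hybrid argument then gives all four lower bounds.

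The closest result is that of Magniez & Zur (2026). They prove the tight tradeoff for the search version of classical element distinctness, for label-symmetric algorithms, with retained classical records counted as space. Our inputs are quantum, and we need neither restriction. Appendix D discusses further work.

## 2 Task and Measurement Access

### 2.1 Clustering Task

The input consists of pure states $|\psi_1\rangle,\dots,|\psi_n\rangle$ on $q$ qubits, with fidelities $F_{ij}=|\langle\psi_i|\psi_j\rangle|^2$. Fix constants $\tau,\gamma$ with $0<\gamma<\min\{\tau,1-\tau\}$. We are promised that $|F_{ij}-\tau|\ge\gamma$ for all pairs. The graph $G_\tau$ joins $i\ne j$ when $F_{ij}\ge\tau$.

*Recovery* asks for the connected components of $G_\tau$. In *certification*, the algorithm also receives a forest on $[n]$, such as the one proposed by a Q-Cert pilot. It must decide whether this forest is a subgraph of $G_\tau$ with the same components.

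Both tasks allow error probability $1/3$. The notation $\widetilde O$ hides powers of $\log n$. Constants may depend on $\tau,\gamma$, but never on $q$.

### 2.2 Measurement Access and Memory

**Access.** Let $U_i$ be any unitary with $U_i|0\rangle=|\psi_i\rangle$. An algorithm must work for every such choice. We consider three kinds of call, each of unit cost.

- A *copy call* replaces a data register by $|\psi_i\rangle$, for a classically chosen $i$.
- An *addressed call* applies $U_i$ or $U_i^\dagger$, optionally controlled by a qubit, for a classically chosen $i$.
- A *coherent call* applies $\sum_{i=0}^n|i\rangle\langle i|\otimes U_i$ or its inverse, where $U_0=I$.

**Memory.** A *$W$-register algorithm* has $Wq$ qubits, where $W$ is a positive integer, and an unlimited classical record. Between calls it applies an arbitrary quantum instrument with finitely many outcomes and appends the outcome to the record. Each instrument and call may depend arbitrarily on the record. In particular, the record may be read in superposition, and the qubits may stay coherent throughout. The cost $T$ is the maximum number of calls.

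**Short runs.** A *$D$-call-run algorithm* makes addressed calls and has any finite number of qubits. It operates in runs of at most $D$ calls, and only the classical record passes from one run to the next. Single-state measurements, Echo tests ($U_j^\dagger U_i|0\rangle$ followed by measurement), and SWAP tests all fit $D=2$.

## 3 Block Certification

All our algorithms use one comparison. Put $\ell=\lceil40\gamma^{-2}\ln n\rceil$. Given $\ell$ copies each of $\psi_i$ and $\psi_j$, project onto the event that the average of the $\ell$ swap operators is at least $\tau$. By the margin promise the outcome is almost deterministic. The copies therefore survive and can be compared again at no further cost.

A *block* is a set of $b=\Theta(W/\ell)$ indices, and *loading* it means preparing $\ell$ copies of each of its states. Algorithm 1 uses familiar search methods over blocks. Appendix C gives the analysis.

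**Algorithm 1** Block certification

1. Reject if some proposed forest edge fails the comparison. With coherent calls, look for such an edge by Grover search.
2. Search for an edge between different trees, and reject if one is found.
   - *Copies:* load each pair of blocks and compare all loaded states.
   - *Addressed calls:* run Grover search over blocks. In each iteration, load the selected block by one controlled sweep over $U_1,\dots,U_n$, and compare it with all states in a second sweep.
   - *Coherent calls:* run Ambainis's walk on loaded $b$-subsets.
3. Otherwise accept.

## 4 Certification and Measurement Complexity

### 4.1 A Hidden Bridge

Let $d=2^{q-1}$. For $\varphi\in[0,2\pi)^d$, define

$$|\psi(\varphi)\rangle=\frac1{\sqrt d}\sum_{x=1}^d e^{\mathrm i\varphi_x}|x\rangle,\qquad |w(\varphi)\rangle=\frac{|0\rangle-|\psi(\varphi)\rangle}{\sqrt2},\qquad U(\varphi)=I-2|w(\varphi)\rangle\langle w(\varphi)|. \tag{1}$$

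The reflection $U(\varphi)$ is its own inverse and maps $|0\rangle$ to $|\psi(\varphi)\rangle$.

In the *null instance*, $U_i=U(\theta_i)$ with $\theta_1,\dots,\theta_n$ independent and uniform. Split $[n]$ into two sides of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Let $\mathcal E$ be the set of pairs with one endpoint on each side, and let $m=|\mathcal E|$, so $n^2/5\le m\le n^2/4$. The *bridge instance* $e=\{i,j\}\in\mathcal E$ uses one common uniform value for $\theta_i$ and $\theta_j$. Write $p_0$ and $p_e$ for an algorithm's acceptance probabilities, averaged over the angles.

**Theorem 1 (Bridge indistinguishability).** *Let $n$ exceed an absolute constant, $q\ge80\log_2n$, $1\le W,D\le n$, and $T\le n^2$. Every algorithm making at most $T$ calls satisfies*

$$p_0-\frac1m\sum_{e\in\mathcal E}p_e\le\frac{T\kappa}{m},\qquad
\kappa=\begin{cases}12W&\text{for $W$ registers and copy calls},\\
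10\sqrt{nW}&\text{for $W$ registers and addressed calls},\\
88\,n\sqrt W&\text{for $W$ registers and coherent calls},\\
4D&\text{for $D$-call runs}.\end{cases} \tag{2}$$

One can read $\kappa$ as the number of candidate bridges that a call can help exclude. A copy can be compared with about $W$ stored states. An addressed call can act on an amplitude $\sqrt{W/n}$ of each of $n$ states. A coherent call also spreads its address, which gains another factor $\sqrt n$. Appendices A and B show that no encoding or measurement strategy does better.

### 4.2 Optimal Measurement Complexity

**Theorem 2 (Tight tradeoffs).** *Let $q\ge80\log_2n$ and $1\le W\le n$. For certification and for recovery, a $W$-register algorithm needs*

$$\Omega(n^2/W)\ \text{ copy calls},\qquad \Omega(n^{3/2}/\sqrt W)\ \text{ addressed calls},\qquad \Omega(n/\sqrt W+n^{2/3})\ \text{ coherent calls}.$$

*For $W\ge C\log n$, where $C=C(\gamma)$, certification is possible within polylogarithmic factors of all three bounds, and recovery within polylogarithmic factors of the first.*

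*For $2\le D\le n$, both tasks need $\Omega(n^2/D)$ calls in $D$-call runs, and $\widetilde O(n^2/D)$ calls suffice.*

The lower bounds hold even when every pair of states is identical or nearly orthogonal. They also hold for worst-case expected cost, and for certifiers whose error and abstention probabilities are each at most $1/4$. Thus the Q-Cert interface has worst-case cost $\Omega(n^2)$, even if all bases are available, they are chosen adaptively, and full Echo outcomes are retained.

The hard instance above consists of singletons. The next result shows that neither a small number of clusters nor an all-knowing pilot removes the difficulty.

**Proposition 1 (Two clusters and classical hints).**

*(a) Suppose $2\sqrt{\tau+\gamma}<1+\sqrt{\tau-\gamma}$. The addressed, coherent and short-run bounds $\Omega(n^{3/2}/\sqrt W)$, $\Omega(n/\sqrt W)$ and $\Omega(n^2/D)$ hold when $G_\tau$ consists of two known cliques with at most one edge between them.*

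*(b) The bounds $T=\Omega(m/\kappa)$ hold even if the certifier receives $n^5$ classical bits from an untrusted party that knows all the $U_i$ exactly.*

## 5 Conclusion

For arbitrary high-dimensional states, the cost of certified clustering is set by the quantum memory and the type of access. Classical reuse of measurement outcomes cannot replace that memory. The bounds are tight for certification in every model considered, and for recovery with copies or short runs. Recovery with oracle calls and bounded memory is not settled here. For addressed calls and $C\log n\le W\le\sqrt n$, Appendix C gives $\widetilde O(n^{7/4}/\sqrt W)$ calls, against the lower bound $\Omega(n^{3/2}/\sqrt W)$.

## A Bounded Memory and Total Influence

### A.1 Circuits and influence

Write $\theta=(\theta_1,\dots,\theta_n)$. Let $\mathbb E$ average over all angles and $\mathbb E_i$ over $\theta_i$ alone. For matrix-valued functions of $\theta$, put $\langle u,v\rangle=\mathbb E\operatorname{Tr}(u^\dagger v)$ and $\|v\|^2=\langle v,v\rangle$. Pointwise matrix norms carry the subscript "op" or "HS". Define

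$$v_i=v-\mathbb E_iv,\qquad \operatorname{Inf}(v)=\sum_{i=1}^n\|v_i\|^2 .$$

Suppose $\mathbb E_iZ=0$ and $\|Z(\theta)\|_{\rm op}\le c$ everywhere. Then $\langle\mathbb E_iu,Z\,\mathbb E_iv\rangle=0$, so

$$|\langle u,Zv\rangle|=|\langle u_i,Zv\rangle+\langle\mathbb E_iu,Zv_i\rangle|\le c\big(\|u_i\|\,\|v\|+\|u\|\,\|v_i\|\big). \tag{3}$$

A *gate* is a function $P_0\otimes I+\sum_{i=1}^nP_i\otimes U(\theta_i)$, where the $P_i$ are mutually orthogonal projectors summing to the identity on a finite auxiliary space. A *circuit of length $L$* is a product of at most $L$ gates and any number of constant, possibly rectangular, contractions. A *$(K,L)$-combination of size $\chi$* is an integral of $\chi\times\chi$ circuits of length $L$ against a real signed measure of total variation at most $K$. Only the outer dimension $\chi$ is restricted.

Consider a procedure that makes at most $T$ calls and then accepts or rejects. Purifying its instruments and its record writes its acceptance effect as $V^\dagger\Pi V$, which is a circuit of length $2T$. Here a copy call moves the old register aside and applies $U(\theta_i)$ to a fresh $|0\rangle$. The same holds if some calls use $\theta_i$ in place of $\theta_j$, or a fixed value $\varphi$ in place of either.

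### A.2 The surrogate lemma

**Lemma 1 (Surrogate state).** *Let $H$ be a Hermitian $(K,L)$-combination of size $\chi$, with $K,L\ge1$. Let $\rho(\theta)\succeq0$ be any measurable $\chi\times\chi$ function with $\mathbb E\operatorname{Tr}\rho=1$ and $\operatorname{Tr}\rho(\theta)\le\Lambda$ everywhere, where $\Lambda\ge2$. For $0<\eta\le1$, put $p=\lceil3K\ln(\Lambda\chi)/\eta\rceil$ and assume*

$$8n(pKL)^2\le d^{1/4}. \tag{4}$$

*Then there is a matrix-valued function $v$ with $\|v\|=1$ such that*

$$\mathbb E\operatorname{Tr}(\rho H)\le\langle v,Hv\rangle+\eta,\qquad \operatorname{Inf}(v)\le k-1+n\chi d^{-k/4}\quad\text{for every integer }k\ge1. \tag{5}$$

*Proof.* Set $A=H+(K+1)I$, so that $I\preceq A\preceq3KI$. Put

$$N=\mathbb E\operatorname{Tr}A^{2p},\qquad v=A^p/\sqrt N .$$

**The score of $v$.** Jensen's inequality for the normalized trace gives

$$\beta:=\langle v,Av\rangle=N^{-1}\,\mathbb E\operatorname{Tr}A^{2p+1}\ge(N/\chi)^{1/2p}.$$

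Since $\operatorname{Tr}\rho$ is a probability density bounded by $\Lambda$,

$$\mathbb E\operatorname{Tr}(\rho A)\le\big(\mathbb E[\operatorname{Tr}\rho\cdot\|A\|_{\rm op}^{2p}]\big)^{1/2p}\le(\Lambda N)^{1/2p}\le(\Lambda\chi)^{1/2p}\beta\le e^{\eta/(6K)}\beta\le\beta+\eta .$$

The last step uses $\beta\le3K$ and $e^y\le1+2y$ on $[0,1]$. Subtracting $K+1$ proves the first inequality in (5).

**Derivatives of a gate.** By (1), the derivative of a gate with respect to $\theta_{i,x}$ is

$$\sqrt{2/d}\,(R_x+R_x^\dagger),\qquad R_x=P_i\otimes\mathrm ie^{\mathrm i\theta_{i,x}}|x\rangle\langle w(\theta_i)| .$$

These operators satisfy

$$\sum_xR_xR_x^\dagger\preceq I,\qquad \sum_xR_x^\dagger R_x\preceq dI. \tag{6}$$

A mixed derivative of one gate in the angles of two different states vanishes.

**Products of derivatives.** Consider a $\chi\times\chi$ product

$$M_{\mathbf x}=B_0Y_{1,x_1}B_1\cdots Y_{k,x_k}B_k,\qquad \mathbf x\in[d]^k,$$

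in which the $B_s$ are contractions independent of $\mathbf x$. Suppose $r$ of the families $Y_s$ have the form $(R_x)$ and the other $k-r$ have the form $(R_x^\dagger)$. Summing one index at a time, from the middle of the product outward, (6) gives

$$\sum_{\mathbf x}M_{\mathbf x}^\dagger M_{\mathbf x}\preceq d^rI,\qquad \sum_{\mathbf x}M_{\mathbf x}M_{\mathbf x}^\dagger\preceq d^{k-r}I .$$

Both left sides are $\chi\times\chi$ matrices with the same trace. Hence

$$\sum_{\mathbf x}\|M_{\mathbf x}\|_{\rm HS}^2\le\chi d^{k/2}. \tag{7}$$

**Derivatives of $A^p$.** Fix $\theta$ and a set $J\subseteq[n]$ of size $k$. For $\mathbf x\in[d]^J$, write $\partial_{J,\mathbf x}=\prod_{i\in J}\partial/\partial\theta_{i,x_i}$.

Expand $\partial_{J,\mathbf x}A^p$ by the product rule. Each $i\in J$ first selects one of the $p$ factors. Expand the selected factors, of which there are at most $k$, into circuits. This has total weight at most $K^k$. Each $i$ then selects one of at most $L$ gates, and one of $R_{x_i},R_{x_i}^\dagger$. Terms in which two indices select the same gate vanish.

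Leave every unselected factor unexpanded, writing it as $\|A(\theta)\|_{\rm op}\ge1$ times a contraction. Each term is now a scalar multiple of a product covered by (7). The triangle inequality gives

$$\sum_{\mathbf x}\|\partial_{J,\mathbf x}A^p\|_{\rm HS}^2\le\Big(2pKL\sqrt{2/d}\Big)^{2k}\chi d^{k/2}\,\|A\|_{\rm op}^{2p}\le\chi\left(\frac{8(pKL)^2}{\sqrt d}\right)^k\operatorname{Tr}A^{2p}.$$

Average over $\theta$, sum over the at most $n^k$ sets $J$, and use (4):

$$\sum_{|J|=k}\sum_{\mathbf x}\|\partial_{J,\mathbf x}v\|^2\le\chi d^{-k/4}. \tag{8}$$

**From derivatives to influence.** Expand $v$ in a Fourier series with frequencies $\nu=(\nu_1,\dots,\nu_n)\in(\mathbb Z^d)^n$. Call $|\{i:\nu_i\ne0\}|$ the *level* of $\nu$. By Parseval's identity, the left side of (8) equals

$$\sum_\nu\|\widehat v(\nu)\|_{\rm HS}^2\sum_{|J|=k}\prod_{i\in J}|\nu_i|_2^2 .$$

The inner sum is at least one when $\nu$ has level at least $k$. Such frequencies therefore have total weight at most $\chi d^{-k/4}$. Finally, $\operatorname{Inf}(v)$ is the mean level under the weights $\|\widehat v(\nu)\|_{\rm HS}^2$, and no level exceeds $n$. This proves the second inequality in (5). □

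**Corollary 1 (No quantum memory).** *If $\chi=1$ in Lemma 1, then $\mathbb E[\rho H]\le\mathbb EH+\eta+4K\sqrt n\,d^{-1/8}$.*

*Proof.* Taking $k=1$ gives $\|v-\mathbb Ev\|^2\le\operatorname{Inf}(v)\le nd^{-1/4}$. Apply the argument of (3), with $\mathbb E$ in place of $\mathbb E_i$, to $Z=H-\mathbb EH$ and $c=2K$. □

In every application below, $pKL=O(n^8q)$. The left side of (4) is then $O(n^{17}q^2)\le O(2^{17q/80}q^2)$, and the right side is $2^{(q-1)/4}$. Thus (4) holds for all large $n$, uniformly in $q\ge80\log_2n$.

### A.3 Tests that use only copies

**Lemma 2.** *Fix a vector $u$ and an operator $B$ with $\|B\|_{\rm op}\le1$. For uniform $\varphi$, let*

$$f(\varphi)=\big(\langle\psi(\varphi)|^{\otimes T}\otimes I\big)\,B\,\big(|\psi(\varphi)\rangle^{\otimes T}\otimes u\big).$$

*Then $\mathbb E|f-\mathbb Ef|^2\le T^2|u|^2/d$, where $|\cdot|$ is the Euclidean norm.*

*Proof.* Adding a common constant to all angles leaves $f$ unchanged. Every frequency $\nu$ of $f$ therefore has coordinate sum zero, and every nonzero one has some $\nu_x<0$.

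Let $g=B(|\psi\rangle^{\otimes T}\otimes u)$, and let $\Pi_x$ project onto the basis $T$-tuples that contain $x$. Put $f_x=(\langle\psi|^{\otimes T}\Pi_x\otimes I)g$. The bra $\langle\psi|^{\otimes T}(I-\Pi_x)$ does not involve $\varphi_x$, and $g$ has only nonnegative frequencies. So $f$ and $f_x$ have the same Fourier coefficients wherever $\nu_x<0$.

A union bound gives $|\Pi_x\psi^{\otimes T}|^2\le T/d$, and $\sum_x\Pi_x\preceq TI$. Consequently,

$$\mathbb E|f-\mathbb Ef|^2\le\sum_x\mathbb E|f_x|^2\le\frac Td\sum_x\mathbb E|(\Pi_x\otimes I)g|^2\le\frac{T^2}d|u|^2 .\qquad\square$$

## B Lower-Bound Proofs

### B.1 An exact hybrid identity

Pad the algorithm to exactly $T$ calls. Let $\mathcal Z_t$ be the set of records just before call $t$. For $z\in\mathcal Z_t$, let $\rho_z(\theta)$ be the subnormalized memory state at that moment on the null instance. Thus $\sum_{z\in\mathcal Z_t}\operatorname{Tr}\rho_z=1$.

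Fix $e=\{i,j\}\in\mathcal E$, and suppress dependence on the other $n-2$ angle vectors. We use two objects.

- $Q_z^{\varphi,\varphi'}$ is call $t$ in the Heisenberg picture, when states $i,j$ have angles $\varphi,\varphi'$.
- $G_z(\varphi)$ is the acceptance effect just after call $t$, when all later calls use $\varphi$ for both $i$ and $j$.

For a function $f$ of the common angle vector, define its *lift*

$$\mathcal Lf=f(\theta_i)+f(\theta_j)-\mathbb E_\varphi f(\varphi).$$

The lift is linear, fixes functions independent of $\varphi$, and satisfies

$$\mathbb E_i\mathcal Lf=f(\theta_j),\qquad\mathbb E_j\mathcal Lf=f(\theta_i). \tag{9}$$

We pair the null past with the lifted bridge future:

$$\Phi_t^-=\sum_{z\in\mathcal Z_t}\mathbb E\operatorname{Tr}\Big(\rho_z\,\mathcal L\big(Q_z^{\varphi,\varphi}[G_z(\varphi)]\big)\Big),\qquad
\Phi_t^+=\sum_{z\in\mathcal Z_t}\mathbb E\operatorname{Tr}\Big(\rho_z\,Q_z^{\theta_i,\theta_j}[\mathcal LG_z]\Big).$$

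Before the first call $\rho_z$ is constant, so (9) gives $\Phi_1^-=p_e$. After the last call $G_z$ is constant, so $\Phi_T^+=p_0$. The instruments between calls are linear maps independent of the angles. They commute with $\mathcal L$, which gives $\Phi_t^+=\Phi_{t+1}^-$.

Define

$$\Delta_z^e=Q_z^{\theta_i,\theta_j}[\mathcal LG_z]-\mathcal L\big(Q_z^{\varphi,\varphi}[G_z(\varphi)]\big),\qquad H_z=\sum_{e\in\mathcal E}\Delta_z^e .$$

Telescoping and summing over $e$ yields

$$\sum_{e\in\mathcal E}(p_0-p_e)=\sum_{t=1}^T\sum_{z\in\mathcal Z_t}\mathbb E\operatorname{Tr}(\rho_zH_z). \tag{10}$$

To prove Theorem 1, it suffices to bound each inner sum by $\kappa$.

### B.2 Replacing the memory by a surrogate

Consider a $W$-register algorithm, so $\chi=2^{Wq}$. Each $\Delta_z^e$ is a signed sum of six effects or averages of effects. Hence $\|\Delta_z^e\|_{\rm op}\le6$, and $H_z$ is a Hermitian $(6m,2T)$-combination of size $\chi$.

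The probability $\operatorname{Tr}\rho_z(\theta)$ is a nonnegative trigonometric polynomial in $nd$ angles. Its frequencies have $\ell_1$-norm at most $4T$, so there are at most $\Lambda=(2nd+1)^{4T}$ of them. By nonnegativity, each coefficient has modulus at most the mean $\pi_z=\mathbb E\operatorname{Tr}\rho_z$. Therefore

$$\operatorname{Tr}\rho_z(\theta)\le\Lambda\pi_z, \tag{11}$$

however long the record is. Records with $\pi_z=0$ can be ignored.

Apply Lemma 1 to $\rho_z/\pi_z$ and $H_z$ with $\eta=1$. Here $K,L=O(n^2)$ and $\ln(\Lambda\chi)=O(n^2q)$, so $pKL=O(n^8q)$. For $k=5W$ we have $n\chi\le d^{k/4}$. We obtain a function $v$, depending on $z$, with

$$\|v\|=1,\qquad\operatorname{Inf}(v)\le5W,\qquad\mathbb E\operatorname{Tr}(\rho_zH_z)\le\pi_z\big(\langle v,H_zv\rangle+1\big). \tag{12}$$

Since $\sum_{z\in\mathcal Z_t}\pi_z=1$, it remains to show $\langle v,H_zv\rangle+1\le\kappa$.

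### B.3 Addressed calls and copies

Suppose the record $z$ selects index $j$. Write $Q^\varphi$ for this call with angle vector $\varphi$. If $j\notin e$, the call commutes with the lift and $\Delta_z^e=0$. If $e=\{i,j\}$, the terms containing $G_z(\theta_j)$ cancel, leaving

$$\Delta_z^e=Z_i:=X_i-\mathbb E_iX_i,\qquad X_i=Q^{\theta_j}[G_z(\theta_i)]-Q^{\theta_i}[G_z(\theta_i)]. \tag{13}$$

Thus $H_z=\sum_iZ_i$, where $i$ ranges over the side opposite $j$. Each $X_i$ is a difference of two effects, so $\|Z_i\|_{\rm op}\le2$. Also $\mathbb E_iZ_i=0$.

**Addressed calls.** By (3) and Cauchy–Schwarz,

$$\langle v,H_zv\rangle\le4\sum_i\|v_i\|\le4\sqrt{5nW}\le10\sqrt{nW}-1 .$$

**Copy calls.** Both effects in $X_i$ can be implemented from $T$ copies of $\psi(\theta_i)$ supplied in advance. With the other angles fixed, $X_i$ therefore equals $(\langle\psi|^{\otimes T}\otimes I)B(|\psi\rangle^{\otimes T}\otimes I)$ for some $\|B\|_{\rm op}\le1$.

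Apply Lemma 2 to each column of $\mathbb E_iv$ and average over the other angles. This gives $\|Z_i\mathbb E_iv\|\le T/\sqrt d$. Hence

$$\langle v,Z_iv\rangle=\langle v_i,Z_iv_i\rangle+2\operatorname{Re}\langle v_i,Z_i\mathbb E_iv\rangle\le2\|v_i\|^2+2T/\sqrt d .$$

Summing over $i$ gives $\langle v,H_zv\rangle\le10W+2nT/\sqrt d\le12W-1$.

### B.4 Coherent calls

Let $P_i$ project onto address $i$. For $e=\{i,j\}$, put $P_*=I-P_i-P_j$. The call acts as $Y\mapsto OYO$, where $O$ commutes with these projectors. Split $\Delta=\Delta_z^e$ into the nine blocks $P_r\Delta P_s$ with $r,s\in\{i,j,*\}$.

**Block $(*,*)$.** The operator $P_*O$ involves neither $\theta_i$ nor $\theta_j$. Multiplication by it commutes with the lift, so this block vanishes.

**Blocks $(j,j),(j,*),(*,j)$.** Here $P_rO$ and $OP_s$ do not involve $\theta_i$. By (9), applying $\mathbb E_i$ to either of the two terms defining $P_r\Delta P_s$ gives the same operator, $P_rQ_z^{\theta_j,\theta_j}[G_z(\theta_j)]P_s$. Thus $\mathbb E_i(P_r\Delta P_s)=0$. Inequality (3), applied to $P_rv$ and $P_sv$, bounds the contribution of each block by

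$$6\big(\|P_jv_i\|+\|P_jv\|\,\|v_i\|\big).$$

Let $i$ range over one side and $j$ over the other. Orthogonality of the $P_j$ gives

$$\sum_{i,j}\|P_jv_i\|^2\le\operatorname{Inf}(v),\qquad\sum_{i,j}\|P_jv\|^2\|v_i\|^2\le\operatorname{Inf}(v).$$

By Cauchy–Schwarz, these three blocks contribute at most $36\sqrt{m\operatorname{Inf}(v)}$ in total. The blocks $(i,i),(i,*),(*,i)$ obey the same bound by symmetry.

**Blocks $(i,j),(j,i)$.** These contribute at most $12\sum_{i,j}\|P_iv\|\,\|P_jv\|\le12\sqrt m$.

Since $\sqrt m\le n/2$,

$$\langle v,H_zv\rangle\le72\sqrt{5mW}+12\sqrt m\le88\,n\sqrt W-1 .$$

### B.5 Short runs

Equations (10), (11) and (13) do not use the memory bound. Fix $t$, and write $Z_{z,i},X_{z,i}$ for the operators in (13). For each $z$, at most $D$ indices $i$ have already been called in the current run. These terms contribute at most $2D$ to the inner sum in (10).

Group the remaining terms by $i$, by the address $j$ of call $t$, and by the record $y$ at the start of the current run. Let $r_y(\theta)$ be the probability of $y$. Within a group, $\rho_z=r_y\sigma_z$, where $\sigma_z$ is the subnormalized state produced by the current run. It does not depend on $\theta_i$, because $i$ has not been called in this run. The group contributes $\mathbb E[r_yh]$, where

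$$h=\sum_z\operatorname{Tr}(\sigma_zZ_{z,i})=(1-\mathbb E_i)\sum_z\operatorname{Tr}(\sigma_zX_{z,i}).$$

The last sum is a difference of two acceptance probabilities. In each, we start afresh from $y$, reject unless a record in the group is reached, and then follow one of the two continuations in (13). So $h$ is a $(4,2T)$-combination of size one, and $\mathbb Eh=0$.

The bound (11) also holds for $r_y$. Apply Corollary 1 to $r_y/\mathbb Er_y$ with $\eta=n^{-4}$, for which again $pKL=O(n^8q)$. This gives $\mathbb E[r_yh]\le2n^{-4}\,\mathbb Er_y$.

There are at most $n^2$ choices of $(i,j)$. An execution has at most $T$ runs containing calls, so $\sum_y\mathbb Er_y\le T\le n^2$. The remaining terms therefore contribute at most $2$. The inner sum in (10) is at most $2D+2\le4D$. This completes the proof of Theorem 1. □

### B.6 Consequences for clustering

**Lower bounds in Theorem 2.** We may assume $T\le n^2$. Two independent states from (1) have mean fidelity $1/d$. By Markov's inequality and a union bound, with probability $1-o(1)$ all independent pairs have fidelity at most $1/n$. The promise then holds. The null graph is empty, and the bridge graph has the single edge $e$.

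Run a certifier on the empty forest, or run a recovery algorithm and accept if it returns only singletons. Then $p_0-p_e\ge1/3-o(1)$ for every $e$, and Theorem 1 gives $T=\Omega(m/\kappa)$.

If error and abstention each have probability at most $1/4$, the gap is at least $1/4-o(1)$. If only the worst-case expected cost is bounded, reject after eight times that many calls. This reduces the gap by at most $1/8+o(1)$.

For the term $n^{2/3}$, take basis states $\psi_i=|x_i\rangle$ and let $U_i$ be bitwise addition of $x_i$. This is ordinary element distinctness, which requires $\Omega(n^{2/3})$ queries on an alphabet of this size (Aaronson & Shi, 2004). □

**Proof of Proposition 1(a).** Choose $\alpha\in(0,1)$ with $\alpha^2<\tau-\gamma$ and $((1+\alpha)/2)^2>\tau+\gamma$. Take three basis vectors $|c\rangle,|g_1\rangle,|g_2\rangle$ outside $\{|0\rangle,\dots,|d\rangle\}$. As in the hidden-bridge family of Anonymous (2027), give each state a common part, a group part and a private part:

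$$|\xi_i\rangle=\sqrt\alpha\,|c\rangle+\sqrt{(1-\alpha)/2}\,\big(|g_{s(i)}\rangle+|\psi(\theta_i)\rangle\big),$$

where $s(i)$ is the side of $i$.

Let $V_i$ be a fixed unitary preparing the same vector with $|0\rangle$ in place of $|\psi(\theta_i)\rangle$. Then $U(\theta_i)V_i$ prepares $\xi_i$. This unitary and its inverse each cost one call and no extra memory.

With probability $1-o(1)$, same-side pairs and the bridge have overlap $(1+\alpha)/2+o(1)$, and all other pairs have overlap $\alpha+o(1)$. Theorem 1 applies as before. □

**Proof of Proposition 1(b).** A correct forest must be accepted with probability at least $2/3$ for some hint. An incorrect one must be accepted with probability at most $1/3$ for every hint.

By pigeonhole, one hint works for a set of null instances of measure at least $2^{-n^5-1}$. Fix this hint. Apply Corollary 1 with $\rho$ the normalized indicator of that set, $H$ the acceptance probability, $K=1$ and $\eta=1/n$. Then $pKL=O(n^8)$, and we obtain $p_0\ge2/3-o(1)$. Since $p_e\le1/3+o(1)$, Theorem 1 applies. □

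## C Upper-Bound Proofs

**Reusable comparisons.** On $\psi_i^{\otimes\ell}\otimes\psi_j^{\otimes\ell}$, the $\ell$ disjoint swaps give independent $\pm1$ outcomes of mean $F_{ij}$. By Hoeffding's inequality, the projection of Section 3 disagrees with the true edge indicator with probability at most $e^{-\ell\gamma^2/2}\le n^{-20}$.

Consider the unitary that increments a counter controlled on this projection. On exact copies, it is within $2n^{-10}$ in norm of the ideal operation that adds the true indicator and leaves the copies unchanged. This remains true in superposition over orthogonal index values. Each algorithm below makes $\widetilde O(n^3)$ comparisons. Replacing them one at a time changes the output distribution by $o(1)$, so we may treat them as ideal.

Set $b=\lfloor W/(C_0\ell)\rfloor$ for a large absolute constant $C_0$. A suitable $C(\gamma)$ ensures $2\le b\le n/2$. The algorithms store $O(b\ell)$ copies and $O(b\log n+\log^2n)$ further qubits, which fit in $W$ registers.

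**Copies and short runs.** Partition $[n]$ into $\lceil n/b\rceil$ blocks. For each pair of blocks, load both and compare all pairs of loaded states. This recovers $G_\tau$ with $O(n^2\ell/b)=\widetilde O(n^2/W)$ calls.

Each pair of blocks is handled in one run of at most $2b\ell$ calls. For $D\ge2\ell$, taking $b=\lfloor D/(2\ell)\rfloor$ gives $\widetilde O(n^2/D)$. For $2\le D<2\ell$, separate SWAP tests give the same bound.

**Checking the forest.** Testing every proposed edge takes $O(n\ell)$ addressed calls. Grover search for a failing edge takes $O(\sqrt n\,\ell)$ coherent calls. Both costs are within the claimed bounds. It remains to detect an edge between different trees.

**Addressed calls.** Call a block *marked* if it contains an endpoint of such an edge. Given a block label in superposition, compute its mark as follows.

1. For each $i$, apply $U_i$ to the $\ell$ registers assigned to the position of $i$ within its block, controlled on the label being that block. This loads the selected block with $n\ell$ calls.
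2. For each $j$, prepare $\ell$ copies of $\psi_j$. Add to a counter their comparisons with all loaded states from other trees, and then unprepare them.
3. Flip the phase if the counter is nonzero, and reverse steps 2 and 1.

This uses $O(n\ell)$ calls. Search with an unknown number of marked items (Boyer et al., 1998) needs $O(\sqrt{n/b})$ phase flips. The total is $O(n^{3/2}\ell/\sqrt b)=\widetilde O(n^{3/2}/\sqrt W)$.

**Coherent calls.** Reduce $b$ to at most $n^{2/3}$ if necessary. Call a $b$-subset marked if it contains an edge between different trees. If any subset is marked, the marked fraction is $\varepsilon\ge b(b-1)/n^2$. The Johnson graph on $b$-subsets has spectral gap $g\ge1/b$.

Quantum-walk search (Ambainis, 2007; Magniez et al., 2011) detects a marked vertex with one setup, $\widetilde O(1/\sqrt{\varepsilon g})$ walk steps and $O(1/\sqrt\varepsilon)$ checks. Its phase-estimation implementation uses $O(\log^2n)$ additional qubits here.

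The walk acts on pairs $(J,J')$ of adjacent subsets. Keep $J$ loaded, in sorted order. The diffusion acts only on $J'$ and makes no calls. Exchanging $J$ and $J'$ requires unpreparing $\ell$ copies, preparing $\ell$ copies and permuting registers, at a cost of $2\ell$ calls.

The loading isometry intertwines these operations with those of the walk without data, so the success probability is unchanged. Checks use only comparisons and make no calls. The cost is $\widetilde O(b+n/\sqrt b)=\widetilde O(n/\sqrt W+n^{2/3})$. This completes the proof of Theorem 2. □

**Recovery with addressed calls.** Suppose $C\log n\le W\le\sqrt n$. Divide the states into groups of at most $\lceil\sqrt n\rceil$, and start from the singleton partition. For each pair of groups, run the addressed search on their union to find a block with an edge between different current components. One further sweep identifies such an edge. Merge its components and repeat until no such edge remains.

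There are $O(n)$ pairs of groups and at most $n-1$ merges. Each search, amplified to error $n^{-2}$, costs $\widetilde O(n^{3/4}/\sqrt W)$. Recovery therefore takes $\widetilde O(n^{7/4}/\sqrt W)$ calls.

## D Related Work

**Time–space tradeoffs with short outputs.** Borodin et al. (1987) and Yao (1994) prove classical tradeoffs for element distinctness in the comparison model. Hao et al. (2026) and Gao et al. (2026) obtain quantum space lower bounds for specially constructed short-output problems. For collision finding by unrestricted algorithms, arXiv:2612.37740 proves $T^{5/2}S=\Omega(N)$, where $S$ counts both qubits and classical bits; the conjectured tradeoff is $T^2S=\widetilde\Omega(N)$.

Magniez & Zur (2026) reach the optimal exponent under label symmetry. They show that a small memory supports only a small compressed-oracle database in the sense of Zhandry (2019). Fourier level plays the role of database size in our proof, and the principle that space should bound this size is theirs. Lemma 1 obtains such a bound without symmetry by proving it for a surrogate of the algorithm's state.

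**Learning with limited quantum memory.** Chen et al. (2021), Anshu et al. (2022), Gong et al. (2024) and Tao & Shen (2026) bound the cost of estimation under restricted quantum memory or communication. Our question is how cost grows with the number of distinct states, when the memory holds many full copies and inverse preparations may be available.

**Borrowed techniques.** Lemma 1 is related to presampling (Coretti et al., 2018), and especially to the use by Liu (2023) of high powers of a game operator to remove quantum advice. Corollary 1 is in the spirit of the result of Aaronson & Kuperberg (2007) that short classical witnesses say little about a random state. The reflection in (1) is the standard swap oracle; see Goldin & Zhandry (2025). Hybrid arguments for quantum queries go back to Bennett et al. (1997). The upper bounds adapt block search (Buhrman et al., 2005) and Ambainis's walk. The new ingredients are the influence bound of Lemma 1, the lifted hybrid (10), and their application to the four models.

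**Scope of the guarantees.** All bounds count calls to black-box preparations. They do not cover algorithms that inspect a circuit description of the feature map, and they do not settle the tradeoff for classical element distinctness. The upper bounds rely on the margin promise, so they do not have the promise-free safety of Q-Cert. The constant $80$ is not optimized, but some condition of this kind is necessary: for $q=o(\log n)$, tomography of each state solves the problem with one register and $n^{1+o(1)}$ copies.
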